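# On formulations of the complete set packing and set partitioning polytopes: Rank 1 cuts and a threshold at ratio 3/2

Claude

*Autonomous unpublished manuscript*

**Keywords:** Set packing; Set partitioning; Extended formulations; Rank 1 cuts; Integrality ratio

## Abstract

The complete set packing and set partitioning polytopes on $n$ rows have one variable for each nonzero binary column, and dynamic programming describes them by $O(3^n)$ inequalities in an extended space. We ask how much accuracy must be given up before an exponentially smaller linear program becomes possible. For set packing, the answer is a factor of exactly $3/2$: every fixed integrality ratio below $3/2$ requires $\Omega(3^n/n)$ inequalities, whereas ratio $3/2$ is attained with $O(2.39^n)$ and ratio $2$ with $O(n^32^n)$. For both polytopes and every fixed prime $p\ge7$, a linear relaxation needs $\Omega(3^n)$ inequalities to imply even a fixed fraction of the rounding in all rank 1 cuts with denominator $p$. In contrast, a semidefinite relaxation of matrix order $O(2^n)$ implies all rank 1 cuts.

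## 1. Introduction

Let $V=\{1,\dots,n\}$, $n\ge3$, be a set of rows, and identify each nonzero binary column with the nonempty set $S\subseteq V$ of rows that it covers. A *packing* is a set of pairwise disjoint columns, and a *partition* is a packing that covers $V$. The incidence vector of a packing $\pi$ is $\chi^\pi=\sum_{S\in\pi}e_S$, where $e_S$ is the unit vector of column $S$ in $\mathbb R^{2^n-1}$. The complete set packing and set partitioning polytopes are

$$CSPP_\le(n)=\operatorname{Conv}\{\chi^\pi:\pi\text{ is a packing}\},\qquad CSPP_=(n)=\operatorname{Conv}\{\chi^\pi:\pi\text{ is a partition}\}.$$

For a vector $\mu$ indexed by $V$, write $\mu(S)=\sum_{i\in S}\mu_i$. Multipliers $\mu\ge0$ yield the *rank 1 cut*

$$\sum_S\lfloor\mu(S)\rfloor\lambda_S\le\lfloor\mu(V)\rfloor,\tag{1}$$

which is valid for both polytopes. Such cuts are a standard component of exact vehicle routing algorithms [10,16]. Pecin et al. [16] computed the rank 1 facets of $CSPP_=(n)$ for $n\le5$. Bulhões, Pessoa, Protti and Uchoa [4] related the facets of the two polytopes and found infinite families of facet-inducing multipliers.

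Instead of listing facets, one may try to imply many of them at once by adding variables. A *formulation of size $r$* of a polyhedron $Z$ expresses it as an affine image of a polyhedron defined by $r$ inequalities and any number of equations. The least such $r$ is the extension complexity $\operatorname{xc}(Z)$.

Following Yannakakis [19], exponential lower bounds were obtained for several set packing polytopes: stable sets [7], matchings [18] and, recently, stable sets in graphs of bounded degree [17]. Approximate formulations were studied in [2,3,17]. The closest precedent for our result on cuts is due to Braun and Pokutta [3], who showed that weakening the odd-set inequalities of the matching polytope by a constant smaller than their rounding does not permit subexponential size. On the positive side, the rank 1 closure of a packing problem has $(1+\varepsilon)$-approximations whose size, for fixed $\varepsilon$, is polynomial in that of the matrix. Both semidefinite [14] and linear [6] ones are known.

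For the complete polytopes, the recursion of Yeh [20] gives a formulation of size $O(3^n)$ through the construction of Martin, Rardin and Campbell [13]. Refinements of the recursion save a constant factor [15]. To our knowledge, no lower bound with a base larger than $2$, the base given by the dimension, has been published. The lower bounds above cannot supply one, since a set packing polytope with polynomially many columns has a formulation of size $2^nn^{O(1)}$.

In this paper, we ask what a linear program that is exponentially smaller than $3^n$ can achieve. For $\alpha\ge1$, define

$$\operatorname{xc}_\alpha(n)=\min\{\operatorname{xc}(Z):\ CSPP_\le(n)\subseteq Z\subseteq\alpha\cdot CSPP_\le(n)\}.$$

This is the size of the smallest linear relaxation with integrality ratio at most $\alpha$. Such a relaxation serves every weighted set packing instance on $n$ rows, since absent columns can be given weight zero. We prove the following bounds.

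| Ratio | Lower bound on $\operatorname{xc}_\alpha(n)$ | Upper bound on $\operatorname{xc}_\alpha(n)$ |
|---|---|---|
| $\alpha=1$ | $\Omega(3^n)$ | $O(3^n)$ |
| fixed $1<\alpha<3/2$ | $\Omega(3^n/n)$ | $O(3^n)$ |
| $3/2\le\alpha<2$ | $2^n-1$ | $O(2.39^n)$ |
| $\alpha\ge2$ | $2^n-1$ | $O(n^32^n)$ |

First, we describe a family of formulations and a small semidefinite variant that implies all the cuts (1) (Section 2). Second, we prove a general lower bound (Section 3.1) and apply it to weakened rank 1 cuts with a fixed prime denominator $p\ge7$ (Section 3.2) and to ratios below $3/2$ (Section 3.3). Finally, we construct the relaxations with ratios $3/2$ and $2$ (Section 4).

## 2. Properties

**Definition 1.** A *split* is an unordered pair $\sigma=\{X,Y\}$ of disjoint columns. We put $v_\sigma=e_{X\cup Y}-e_X-e_Y$. For a set $\mathcal G$ of splits, $Q(\mathcal G)$ is the set of vectors $\lambda$ for which there is $y\ge0$ with

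$$\lambda\ge0,\qquad \lambda+\sum_{\sigma\in\mathcal G}y_\sigma v_\sigma\le e_V.\tag{2}$$

A packing is *$\mathcal G$-reachable* if it can be obtained from $\{V\}$ by repeatedly deleting a member, or replacing a member $X\cup Y$ by $X$ and $Y$ for some $\{X,Y\}\in\mathcal G$.

Clearly, $\operatorname{xc}(Q(\mathcal G))\le|\mathcal G|+2^{n+1}$. Also, if $\lambda\in Q(\mathcal G)$ and $0\le\lambda'\le\lambda$, then $\lambda'\in Q(\mathcal G)$. Lemma 1 is the version of the construction in [13] that we need.

**Lemma 1.** *$Q(\mathcal G)$ is contained in $CSPP_\le(n)$ and contains the incidence vector of every $\mathcal G$-reachable packing. In particular, both complete polytopes have formulations of size at most $3^n/2+2^{n+1}$.*

**Proof.** A replacement subtracts some $v_\sigma$ from the incidence vector, and a deletion decreases one coordinate. Thus reachable packings satisfy (2), with $y_\sigma$ counting the uses of $\sigma$.

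Given column weights $w$, let $h_X$ be the maximum weight of a packing of subsets of $X$. Then $h\ge0$, $h\ge w$ and $h^Tv_\sigma\ge0$ for every split. Hence, for $\lambda\in Q(\mathcal G)$,

$$w^T\lambda\le h^T\lambda\le h_V-\sum_\sigma y_\sigma h^Tv_\sigma\le h_V.$$

So $\lambda$ satisfies every inequality that is valid for $CSPP_\le(n)$.

There are fewer than $3^n/2$ splits. When all are allowed, every packing is reachable, and $Q(\mathcal G)=CSPP_\le(n)$. Adding the $n$ row equations gives the face $CSPP_=(n)$. □

Most inequalities of this exact formulation are the bounds $y_\sigma\ge0$. As far as rank 1 cuts are concerned, they can be replaced by one semidefinite constraint of order $2^n-1$, while keeping the same variables. The argument is the usual one for slacks that take only two values [8].

**Lemma 2.** *Let $\mathcal G$ consist of all splits. Consider the set of vectors $\lambda$ that satisfy (2) for some real $y$ with $\sum_\sigma y_\sigma v_\sigma v_\sigma^T\succeq0$. This set contains $CSPP_\le(n)$ and satisfies every cut (1).*

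**Proof.** The containment follows from Lemma 1. Given $\mu\ge0$, put $g_S=\lfloor\mu(S)\rfloor$. Then $g\ge0$, and $g^Tv_\sigma\in\{0,1\}$ for every split. Therefore

$$g_V-g^T\lambda\ge\sum_\sigma y_\sigma\,g^Tv_\sigma=\sum_\sigma y_\sigma(g^Tv_\sigma)^2\ge0.\qquad\square$$

## 3. Lower bounds

Throughout this section, $p\ge7$ is a prime and $\omega=e^{2\pi\mathrm i/p}$. We identify $\mathbb Z_p$ with $\{0,\dots,p-1\}$, and functions on $\mathbb Z_p$ are evaluated on integers by reduction modulo $p$. Expectations are uniform over the indicated set, and $[x]_+=\max\{x,0\}$.

### 3.1. Signed weights on partitions with three columns

**Definition 2.** Let $T$ be the set of partitions with exactly three columns, so that $|T|=(3^{n-1}-2^n+1)/2$. Let

$$U=\{u\in\mathbb Z_p^n:\ u(V)\equiv-1\pmod p\}.$$

For $u\in U$ and $t\in T$, define

$$D(u,t)=p\cdot|\{S\in t:\ u(S)\equiv0\pmod p\}|-2.$$

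The three columns of $t$ can never all have residue zero. Nevertheless, under the signed weights $D$, each of them appears to have residue zero with certainty. Functionals that imitate a solution of inconsistent modular equations were used by Grigoriev [9].

**Lemma 3.** *For every $t\in T$, $S\in t$ and $f:\mathbb Z_p\to\mathbb R$, we have $\mathbb E_{u\in U}[D(u,t)f(u(S))]=f(0)$.*

**Proof.** The columns of $t$ are disjoint and nonempty, so their residues are uniform among the triples with sum $-1$. In particular, they are uniform and pairwise independent. Let $\bar f$ be the mean of $f$. In the count defining $D$, column $S$ contributes $f(0)$ to the expectation, and each other column contributes $\bar f$. The constant term contributes $-2\bar f$. □

Next, we need a moment inequality. It is a weak form of the estimates of de Dios Pont, Greenfeld, Ivanisvili and Madrid [5], which extend work of Kane and Tao [11]. We include a direct proof. For $\nu:2^V\to\mathbb R_+$, put $\hat\nu(u)=\sum_S\nu(S)\omega^{u(S)}$.

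**Lemma 4.** *For every $\nu:2^V\to\mathbb R_+$,*

$$\mathbb E_{u\in\mathbb Z_p^n}|\hat\nu(u)|^{12}\le\Big(\sum_S\nu(S)^{6/5}\Big)^{10}.$$

**Proof.** We first show that, for complex $a$ and $b$,

$$\mathbb E_{z\in\mathbb Z_p}|a+b\omega^z|^{12}=\sum_{j=0}^6\binom6j^2|a|^{12-2j}|b|^{2j}\le\big(|a|^{6/5}+|b|^{6/5}\big)^{10}.\tag{3}$$

The equality is Parseval's identity for $(a+b\omega^z)^6$, since $0,\dots,6$ are distinct modulo $p$. The inequality is trivial for $a=0$. Otherwise, with $x=|b/a|^{6/5}$, it reads

$$1+36x^{5/3}+225x^{10/3}+400x^5+225x^{20/3}+36x^{25/3}+x^{10}\le(1+x)^{10}.$$

This follows by adding $1+x^{10}$ to both sides of the sum of

$$\begin{aligned}
36x^{5/3}&\le10x+45x^2, & 36x^{25/3}&\le10x^9+45x^8,\\
225x^{10/3}&\le120x^3+120x^4, & 225x^{20/3}&\le120x^7+120x^6,\\
400x^5&\le90x^4+252x^5+90x^6.
\end{aligned}$$

The first two lines follow from the arithmetic–geometric mean inequality for three terms, since $10\cdot22.5^2\ge12^3$ and $60^2\cdot120\ge75^3$. The last follows from $x^4+x^6\ge2x^5$.

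We now use induction on the number of rows, with equality when there are none. For $S\subseteq V\setminus\{n\}$, put $\nu_0(S)=\nu(S)$ and $\nu_1(S)=\nu(S\cup\{n\})$. Then $\hat\nu=\hat\nu_0+\omega^{u_n}\hat\nu_1$, where $\hat\nu_0$ and $\hat\nu_1$ do not depend on $u_n$. By (3), Minkowski's inequality and the induction hypothesis,

$$\begin{aligned}
\big(\mathbb E|\hat\nu|^{12}\big)^{1/10}
&\le\Big(\mathbb E\big(|\hat\nu_0|^{6/5}+|\hat\nu_1|^{6/5}\big)^{10}\Big)^{1/10}\\
&\le\big(\mathbb E|\hat\nu_0|^{12}\big)^{1/10}+\big(\mathbb E|\hat\nu_1|^{12}\big)^{1/10}
\le\sum_S\nu(S)^{6/5}.\qquad\square
\end{aligned}$$

The following lemma is the main step. It limits how much of the negative weight in $D$ a single inequality of a formulation can detect. The bound does not depend on $n$.

**Lemma 5.** *For every $\beta:T\to[0,1]$ and $\delta>0$,*

$$\mathbb E_{u\in U}\Big[-\sum_{t\in T}\beta(t)\big(D(u,t)+\delta\big)\Big]_+\le p^{13}(6/\delta)^{12}.$$

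**Proof.** Let $m=\sum_t\beta(t)$. We may assume $m>0$. Put $d(S)=\sum_{t\ni S}\beta(t)$, so that $\sum_Sd(S)=3m$. Call a column $S$ *heavy* if $d(S)>\tau$, where $\tau=\sqrt{18m/\delta}$, and *light* otherwise. Let $\nu$ equal $d$ on light columns and zero on all other sets.

There are at most $3m/\tau$ heavy columns. Since two columns of a member of $T$ determine the third, at most $(3m/\tau)^2/2=\delta m/4$ members of $T$ have two or more heavy columns. As $\beta\le1$, their total weight is also at most $\delta m/4$. All other members have at least two light columns. Hence

$$2m-\delta m/2\le\sum_S\nu(S)\le3m.$$

Let $R(u)=\sum_{j=1}^{p-1}|\hat\nu(ju)|$. The sum $\sum_{j=0}^{p-1}\omega^{ju(S)}$ equals $p$ if $u(S)\equiv0$, and zero otherwise. Since $d\ge\nu$, we obtain

$$\begin{aligned}
\sum_t\beta(t)\big(D(u,t)+\delta\big)
&=p\sum_{S:\,u(S)\equiv0}d(S)-2m+\delta m\\
&\ge\sum_S\nu(S)-R(u)-2m+\delta m\\
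&\ge\delta m/2-R(u).
\end{aligned}$$

Thus the quantity inside the expectation is at most

$$[R(u)-\delta m/2]_+\le R(u)^{12}\,(\delta m/2)^{-11}.\tag{4}$$

If $u$ is uniform in $\mathbb Z_p^n$, then so is $ju$ for $1\le j<p$. Minkowski's inequality, Lemma 4 and $\nu\le\tau$ give

$$\mathbb E_{u\in\mathbb Z_p^n}R(u)^{12}\le p^{12}\big(3m\tau^{1/5}\big)^{10}=18\cdot3^{10}\,p^{12}m^{11}/\delta.$$

Since $|U|=p^{n-1}$, the expectation over $U$ is at most $p$ times larger. The powers of $m$ cancel in (4), leaving

$$18\cdot3^{10}\cdot2^{11}\,p^{13}\delta^{-12}=p^{13}(6/\delta)^{12}.\qquad\square$$

We turn this estimate into a size bound using the factorization of slack matrices [2,19] and the hyperplane separation argument presented in [18].

**Lemma 6.** *Let $T'\subseteq T$ and $\varepsilon>0$, and let $f:\mathbb Z_p\to[0,1]$ satisfy $f(0)=0$. Let $Z$ be a polyhedron containing $\chi^t$ for all $t\in T'$. Suppose that, for each $u\in U$, some affine function $M_u$ is nonnegative on $Z$ and satisfies*

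$$M_u(\chi^t)=\sum_{S\in t}f(u(S))-\varepsilon\qquad\text{for all }t\in T'.$$

*Then*

$$\operatorname{xc}(Z)+1\ge\Big(\frac{\varepsilon}{36p}\Big)^{13}|T'|.$$

**Proof.** Assume $T'\ne\emptyset$ and let $r=\operatorname{xc}(Z)$. Write $Z=\phi(P)$ with

$$P=\{x\in L:\ \ell_j(x)\ge0,\ j=1,\dots,r\},$$

where $L$ is an affine space and $\phi,\ell_1,\dots,\ell_r$ are affine. Set $\ell_0=1$. By the affine form of Farkas' lemma, $M_u\circ\phi$ agrees on $L$ with a nonnegative combination of $\ell_0,\dots,\ell_r$. Evaluating at one fixed preimage in $P$ of each $\chi^t$ gives

$$M_u(\chi^t)=\sum_{j=0}^ra_j(u)\beta_j(t)\qquad(u\in U,\ t\in T'),$$

with $a_j,\beta_j\ge0$.

Discard the terms in which $\beta_j$ is identically zero, and rescale the others so that $\max_t\beta_j(t)=1$. Since $M_u(\chi^t)\le3$, we then have $a_j(u)\le3$. Extend each $\beta_j$ by zero to $T$.

Put $\delta=\varepsilon/6$. Lemma 3, applied to $f$ and to the constant function $1$, shows that $\mathbb E_{u\in U}[D(u,t)M_u(\chi^t)]=-\varepsilon$ for $t\in T'$. Therefore

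$$\mathbb E_{u\in U}\big[(D(u,t)+\delta)M_u(\chi^t)\big]\le-\varepsilon+3\delta=-\varepsilon/2.$$

Summing over $T'$ and applying Lemma 5, we get

$$\frac\varepsilon2|T'|\le\sum_j\mathbb E_{u\in U}\Big[-a_j(u)\sum_t\beta_j(t)\big(D(u,t)+\delta\big)\Big]\le3(r+1)\,p^{13}(36/\varepsilon)^{12}.$$

The claim follows by rearranging. □

### 3.2. Rank 1 cuts

For $u\in U$ and $\varepsilon\ge0$, consider the inequality

$$\sum_S\Big\lfloor\frac{u(S)}p\Big\rfloor\lambda_S\le\frac{u(V)}p-\varepsilon,\tag{5}$$

where the sums $u(S)$ are taken in the integers. For $\varepsilon=1-1/p$, this is the rank 1 cut with multipliers $u/p$. For $\varepsilon=0$, it follows from the row constraints and $\lambda\ge0$, a system of size $O(2^n)$. Any fixed positive $\varepsilon$ raises the required size to the order of $3^n$.

**Theorem 1.** *Let $p\ge7$ be prime and $\varepsilon>0$. If a polyhedron $Z\supseteq CSPP_=(n)$ satisfies (5) for every $u\in U$, then*

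$$\operatorname{xc}(Z)+1\ge\Big(\frac{\varepsilon}{36p}\Big)^{13}\,\frac{3^{n-1}-2^n+1}{2}.$$

**Proof.** Let $M_u$ be the slack of (5). For $t\in T$,

$$M_u(\chi^t)=\sum_{S\in t}\Big(\frac{u(S)}p-\Big\lfloor\frac{u(S)}p\Big\rfloor\Big)-\varepsilon.$$

Apply Lemma 6 with $T'=T$ and $f(x)=x/p$ for $x=0,\dots,p-1$. □

**Corollary 1.** *Both $CSPP_=(n)$ and $CSPP_\le(n)$ have extension complexity $\Theta(3^n)$. The rank 1 closures of their linear relaxations have extension complexity $\Omega(3^n)$.*

**Proof.** All four polytopes satisfy the hypothesis of Theorem 1 with $p=7$ and $\varepsilon=6/7$. The upper bound is in Lemma 1. □

In particular, the semidefinite relaxation of Lemma 2, of total matrix order $3(2^n-1)$, has no linear counterpart of size $o(3^n)$.

### 3.3. Ratios below 3/2

The right-hand side of (5) is typically of order $n$, so Theorem 1 does not directly exclude any constant ratio larger than $1$. For that purpose, we apply Lemma 6 to objectives whose optimum is at most $2$.

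**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge3$ and $0<\varepsilon\le1/2$,*

$$\operatorname{xc}_{3/2-\varepsilon}(n)\ge c\,\varepsilon^{13}\,3^n/n.$$

*The same bound holds for every polyhedron $Z\supseteq CSPP_\le(n)$ whose integrality ratio is at most $3/2-\varepsilon$ on objectives with coefficients in $\{0,1\}$.*

**Proof.** It suffices to prove the second statement. Projecting onto the columns contained in the first $3\lfloor n/3\rfloor$ rows preserves the hypothesis and does not increase the extension complexity. After adjusting $c$, we may therefore assume that $3$ divides $n$.

Take $p=7$. For $u\in U$, define $w^u_S=1$ if $|S|=n/3$ and $u(S)\equiv0$, and $w^u_S=0$ otherwise. Three disjoint columns of weight $1$ would partition $V$ and force $u(V)\equiv0$. Hence every packing has weight at most $2$, and

$$M_u(\lambda)=3-2\varepsilon-(w^u)^T\lambda$$

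is nonnegative on $Z$.

Let $T'$ consist of the partitions into three columns of size $n/3$. By Stirling's formula,

$$|T'|=\frac{n!}{6\,((n/3)!)^3}=\Theta(3^n/n).$$

Put $f(0)=0$ and $f(x)=1$ for $x\ne0$. Then $M_u(\chi^t)=\sum_{S\in t}f(u(S))-2\varepsilon$ for $t\in T'$. Lemma 6 gives

$$\operatorname{xc}(Z)+1\ge(\varepsilon/126)^{13}|T'|.$$

Finally, each coordinate is nonconstant and bounded above on $Z$, so $\operatorname{xc}(Z)\ge1$. The left-hand side is thus at most $2\operatorname{xc}(Z)$. □

For objectives with coefficients in $\{0,1\}$, the exact optimum can be computed in time $2^nn^{O(1)}$ by inclusion–exclusion [1]. Theorem 2 shows that linear relaxations of comparable size cannot guarantee any fixed ratio below $3/2$ on the same instances.

## 4. Formulations with ratios 3/2 and 2

We now choose small sets of splits for which every packing is covered by a few reachable subpackings. We use the following standard existence result; see Kleitman and Spencer [12].

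**Lemma 7.** *For each integer $0\le s\le n$, there is a family $\mathcal H_s$ of at most $2n2^s$ subsets of $V$ with the following property. Whenever $X,Y\subseteq V$ are disjoint and $|X|+|Y|\le s$, some $H\in\mathcal H_s$ contains $X$ and avoids $Y$.*

**Proof.** Choose $2n2^s$ subsets independently and uniformly. A given pair $(X,Y)$ fails with probability at most $(1-2^{-s})^{2n2^s}\le e^{-2n}$. There are at most $3^n<e^{2n}$ pairs. □

**Definition 3.** For real numbers $\theta\ge0$ and $q\ge n$, let $\mathcal G(\theta,q)$ consist of the following splits:

- those in which one part is a singleton;
- those whose union has at most $\theta$ rows;
- those whose union is $V$;
- those of the form $\{X\cap H',X\setminus H'\}$, where $X\in\{H,V\setminus H\}$, $H\in\mathcal H_s$, $H'\in\mathcal H_{s'}$ and $s+s'\le q$.

The last kind contributes at most $\sum_{s+s'\le q}8n^22^{s+s'}=O(n^32^q)$ splits, where $0\le s,s'\le n$. Consequently,

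$$\operatorname{xc}\big(Q(\mathcal G(\theta,q))\big)\le\sum_{j\le\theta}\binom nj2^j+O(n^32^q).\tag{6}$$

The *size* of a packing is the number of rows it covers. A *group* is a nonempty packing that has only one column or has size at most $\theta$. Consider a collection of at most four groups on disjoint sets of rows, with sizes $a_1\ge a_2\ge\cdots$ and total size $s$. Its *cost* is

- $s$, for at most two groups;
- $s+a_2+a_3$, for three groups;
- $s+\max\{a_1+a_4,\ a_2+a_3\}$, for four groups.

**Lemma 8.** *The union of a collection of cost at most $q$ is $\mathcal G(\theta,q)$-reachable.*

**Proof.** A member $X$ of the current packing that contains all rows of a group can be replaced by that group. Indeed, the other rows can be split off one at a time and deleted. If the group has several columns, they can then be separated by splits of the second kind. This settles the case of one group, and the empty collection is reached by deleting $V$.

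With two or more groups, put groups 1 and 4 on the left and groups 2 and 3 on the right, omitting those that do not exist. Choose $H\in\mathcal H_s$ containing the left rows and avoiding the right rows, and split $V$ into $H$ and $V\setminus H$.

If a side has two groups, of combined size $s'$, then $s+s'\le q$. Some $H'\in\mathcal H_{s'}$ separates their rows, and the resulting split of that side is of the fourth kind. Each group now lies in its own member of the current packing, so the first paragraph applies. □

**Theorem 3.** *We have $\operatorname{xc}_{3/2}(n)=O(2.39^n)$ and $\operatorname{xc}_2(n)=O(n^32^n)$.*

**Proof.** Let $\pi$ be a packing. Start with one group for each column, and merge two groups as long as some pair has combined size at most $\theta$. Number the final groups so that their sizes are $s_1\ge\dots\ge s_k$. Then

$$\sum_is_i\le n,\qquad s_i+s_j>\theta\quad(i\ne j).\tag{7}$$

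We denote collections by their sets of indices. A collection of at most two groups always has cost at most $n\le q$.

*Ratio 3/2.* Take $\theta=n/3$ and $q=5n/4$, and write $Q=Q(\mathcal G(\theta,q))$. By (7), $k\le5$. We exhibit three collections of cost at most $q$ such that each group belongs to at least two of them.

- If $k\le2$, take the whole collection three times. If $k=3$, take the three pairs.
- If $k=4$, take $\{1,2\}$, $\{1,3,4\}$ and $\{2,3,4\}$. Each triple costs at most $s_1+2s_3+2s_4\le n+s_4\le5n/4$.
- If $k=5$, take $\{1,2,3\}$, $\{1,4,5\}$ and $\{2,3,4,5\}$. Each triple omits two groups, so it has total size below $2n/3$ and cost below $\frac53\cdot\frac{2n}3<5n/4$. The last collection costs at most $(n-s_1)+(s_1+s_4)\le5n/4$.

By Lemmas 1 and 8, the three corresponding incidence vectors lie in $Q$. Their average is at least $\frac23\chi^\pi$ in every coordinate, so $\frac23\chi^\pi\in Q$. Hence

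$$CSPP_\le(n)\subseteq\tfrac32Q\subseteq\tfrac32\,CSPP_\le(n).$$

The size bound follows from (6), since $2^{5/4}<2.38$ and

$$\sum_{j\le n/3}\binom nj2^j\le4^{n/3}\sum_{j=0}^n\binom nj2^{-j}=\big(\tfrac32\cdot4^{1/3}\big)^n<2.39^n.$$

*Ratio 2.* Take $\theta=2n/9$ and $q=n$, and again write $Q=Q(\mathcal G(\theta,q))$. Now $k\le8$, since otherwise the two smallest groups would violate (7). We divide the groups into two collections of cost at most $n$.

- If $k\le6$, take the odd indices and the even indices. Any resulting triple costs at most $s_1+2s_3+2s_5\le s_1+\dots+s_5\le n$.
- If $k=7$, take $\{1,6,7\}$ and $\{2,3,4,5\}$. The first costs $s_1+2s_6+2s_7\le n$. The second costs at most $(n-s_1-s_6-s_7)+(s_1+s_4)$. This is less than $n$, because
$$s_4\le\frac{n-s_6-s_7}{4}<\frac{7n}{36}<\frac{2n}9<s_6+s_7.$$
- If $k=8$, take any division into two collections of four. By (7), any four groups have total size below $5n/9$, and any two have total size below $n/3$. Both costs are therefore below $8n/9$.

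As before, $\frac12\chi^\pi\in Q$, so $CSPP_\le(n)\subseteq2Q\subseteq2\,CSPP_\le(n)$. The size bound follows from (6) and

$$\sum_{j\le2n/9}\binom nj2^j\le8^{2n/9}\sum_{j=0}^n\binom nj4^{-j}=\big(\tfrac54\cdot2^{2/3}\big)^n<2^n.\qquad\square$$

**Corollary 2.** *For fixed $\alpha\ge1$, we have $\operatorname{xc}_\alpha(n)=3^{n-o(n)}$ if and only if $\alpha<3/2$. For $\alpha\ge2$, we have $\operatorname{xc}_\alpha(n)=2^nn^{O(1)}$.*

**Proof.** The quantity $\operatorname{xc}_\alpha(n)$ is nonincreasing in $\alpha$. It is at least $2^n-1$, because every polyhedron in its definition is a polytope of that dimension. The claims now follow from Lemma 1 and Theorems 2 and 3. □

For $3/2\le\alpha<2$, our bounds place the base of the exponential between $2$ and $2.39$, and we do not determine it. We also leave open whether the factor $1/n$ in Theorem 2 can be removed.

## References

[1] A. Björklund, T. Husfeldt, M. Koivisto, Set partitioning via inclusion-exclusion, SIAM J. Comput. 39 (2009) 546–563.

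[2] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), Math. Oper. Res. 40 (2015) 756–772.

[3] G. Braun, S. Pokutta, The matching problem has no fully polynomial size linear programming relaxation schemes, IEEE Trans. Inform. Theory 61 (2015) 5754–5764.

[4] T. Bulhões, A. Pessoa, F. Protti, E. Uchoa, On the complete set packing and set partitioning polytopes: Properties and rank 1 facets, Oper. Res. Lett. 46 (2018) 389–392.

[5] J. de Dios Pont, R. Greenfeld, P. Ivanisvili, J. Madrid, Additive energies on discrete cubes, Discrete Anal. (2023).

[6] F. Eisenbrand, S. Fiorini, L. Rohwedder, J. Wei, Polyhedral extended formulations that approximate the Gomory closure for packing problems, arXiv:2607.09222, 2026.

[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2) (2015).

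[8] J. Gouveia, P.A. Parrilo, R.R. Thomas, Theta bodies for polynomial ideals, SIAM J. Optim. 20 (2010) 2097–2118.

[9] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001) 613–622.

[10] M. Jepsen, B. Petersen, S. Spoorendonk, D. Pisinger, Subset-row inequalities applied to the vehicle-routing problem with time windows, Oper. Res. 56 (2008) 497–511.

[11] D. Kane, T. Tao, A bound on partitioning clusters, Electron. J. Combin. 24 (2) (2017).

[12] D.J. Kleitman, J. Spencer, Families of $k$-independent sets, Discrete Math. 6 (1973) 255–262.

[13] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper. Res. 38 (1990) 127–138.

[14] M. Mastrolilli, High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy, and Chvátal–Gomory cuts, SIAM J. Optim. 30 (2020) 798–822.

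[15] T. Michalak, T. Rahwan, E. Elkind, M. Wooldridge, N.R. Jennings, A hybrid exact algorithm for complete set partitioning, Artificial Intelligence 230 (2016) 14–50.

[16] D. Pecin, A. Pessoa, M. Poggi, E. Uchoa, H. Santos, Limited memory rank-1 cuts for vehicle routing problems, Oper. Res. Lett. 45 (2017) 206–209.

[17] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[18] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (6) (2017).

[19] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[20] D.Y. Yeh, A dynamic programming approach to the complete set partitioning problem, BIT 26 (1986) 467–474.
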